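\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pol}{\mathbb P}
\newcommand{\wA}{\widehat A}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\Loss}{\mathcal L}
\newcommand{\LE}{\mathcal L_{\rm EEA}}
\newcommand{\LO}{\mathcal L_{\rm OAE}}
\newcommand{\U}{\mathcal U}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Sp}{\mathcal P}
\newcommand{\Sm}{\mathcal S(m)}
\newcommand{\Lip}{\operatorname{Lip}}
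\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{{\rm KL}\left(#1\,\|\,#2\right)}

\title{Sharp rates for the optimal approximation error approach\\ with low-rank nonlinear surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximation error model compensates for an inexact forward map by changing the mean and covariance of the noise. The enhanced error approach (EEA) chooses them by moment matching. The recent optimal approximation error (OAE) approach instead minimises the expected Kullback--Leibler divergence between the exact and approximate posteriors. We show that the two choices can have different orders of accuracy.

We consider an unknown in a cube of fixed dimension $n$, a large number $m$ of sensors and a noise level $\delta\le1$. The model error consists of independent Gaussian fields of smoothness $s>1$ and small amplitude $h$. The surrogate is a smooth embedding of rank $r\le m/2$ whose components resolve the length scale $r^{-1/n}$, as non-degenerate polynomial surrogates do. With high probability, and up to an additive constant, the information loss is $\frac n2\log(1+h^2N^{-2s/n}/\delta^2)$, where $N=m$ for EEA and $N=mr$ for OAE. For $r$ proportional to $m$, OAE thus doubles the order at which the effective model error decays, and no surrogate fixed in advance gives a higher order. For polynomial surrogates with small generic polynomial errors, we find that the OAE loss stays bounded as $\delta\to0$ up to a threshold of order $mr$ error modes, while the EEA loss diverges beyond $m$ modes.
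\end{abstract}

\section{Introduction}

Let an unknown $x\in X$ with prior distribution $\mu_0$ be observed by $m$ sensors,
\begin{equation}\label{eq:model}
 y=A(x)+\delta\epsilon,\qquad \epsilon\sim\mathcal N(0,I_m).
\end{equation}
We write $\lambda$ for the joint law of $(x,y)$ and $\mu(\cdot|y)$ for the posterior. When $A$ is too expensive for repeated use, inference is carried out with a surrogate $\wA$. The \emph{approximation error model} (AEM) \cite{KS,Arridge} treats the difference $A-\wA$ as additional Gaussian noise. This gives the posterior $\hat\mu(\cdot|y;\xi,G)$ with density
\begin{equation}\label{eq:aem}
 \hat\rho(x|y)=\frac{d\hat\mu}{d\mu_0}(x|y;\xi,G)\ \propto\ \exp\Big(-\tfrac12\norm{y-\wA(x)-\xi}_G^2\Big).
\end{equation}
Here $\xi\in\R^m$, the precision $G$ belongs to the set $\Sm$ of symmetric positive definite matrices, and $\norm{u}_G^2=\ip{u}{Gu}$.

The customary choice of parameters is the \emph{enhanced error approach} (EEA),
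\begin{equation}\label{eq:eea}
 \xi_*=\E^{\mu_0}(A-\wA),\qquad G_*^{-1}=\Gamma_*=\delta^2I_m+\operatorname{Cov}^{\mu_0}(A-\wA).
\end{equation}
Schneider and Helin \cite{SH} showed that \eqref{eq:eea} is the best fit to the likelihood. Their \emph{optimal approximation error} (OAE) approach fits the posterior instead, by minimising the expected information loss
\[
 \Loss(\xi,G)=\E^\lambda\,\KL{\mu(\cdot|y)}{\hat\mu(\cdot|y;\xi,G)}.
\]
We set
\[
 \LE=\Loss(\xi_*,G_*),\qquad \LO=\inf_{\xi\in\R^m,\ G\in\Sm}\Loss(\xi,G).
\]
In the two experiments of \cite{SH}, both with linear or affine surrogates, the optimisation lowers the loss from $342$ to $239$ and from $475$ to $454$. This leaves two questions open. How much model error can a tuned noise model absorb? And can fitting the posterior change the order of accuracy? We answer both for a class of nonlinear surrogates.

\subsection{Our contribution}

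Throughout, $X=[0,1]^n$ with $n$ fixed, $0<\delta\le1$, and the prior density is bounded above and away from zero. The \emph{rank} $r$ of a surrogate is the dimension of the affine hull of its range. Our results are the following.

\begin{itemize}
\item \emph{Sharp rates} (Theorem~\ref{thm:main}). Let $A=\wA+he$, where $h$ is below a fixed constant and the components of $e$ are independent copies of a Gaussian field of Mat\'ern type with smoothness $s>1$. Let $\wA$ be a smooth embedding of rank $r\le m/2$ whose components resolve the scale $r^{-1/n}$. For large $m$, with high probability,
\[
 \LE=\frac n2\log\Big(1+\frac{h^2m^{-2s/n}}{\delta^2}\Big)+O(1),\qquad
 \LO=\frac n2\log\Big(1+\frac{h^2(mr)^{-2s/n}}{\delta^2}\Big)+O(1).
\]
The remainders are uniform in $m$, $r$, $h$ and $\delta$. The effective model error is therefore $hm^{-s/n}$ for EEA. For OAE with $r\asymp m$ it is $hm^{-2s/n}$.

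\item \emph{A limit for all surrogates} (Theorem~\ref{thm:lower}). For the same forward maps, the lower bound on $\LO$ holds for every bounded measurable surrogate of rank $r$ that is fixed before $e$ is drawn. Since $r\le m$, the order $2s/n$ cannot be exceeded. A smooth embedding of rank at most $m/4$, even a linear one, attains this order after an arbitrarily small polynomial perturbation (Corollary~\ref{cor:enrich}).

\item \emph{Bounded loss with a fixed wrong model} (Theorem~\ref{thm:poly}). Let the surrogate be a non-degenerate polynomial map of degree at least $n$ and rank $r\le m/2$. Let the error be a small generic polynomial map, of at least the same degree, with $N$ coefficients per sensor. As $\delta\to0$, EEA loses all but a bounded part of the information in the data once $N>m$. The OAE loss remains bounded for $N\le c_nmr$ and diverges for $N>(m+1)r$.
\end{itemize}

The mechanism is as follows. The data in the $m-r$ directions that the surrogate does not use consist of model error and noise only, so they can serve as control variates. The matrix $G$ has $r(m-r)$ entries available for this purpose. Moment matching spends them on reducing all $r$ remaining components of the error. To first order, however, the posterior only sees the $n$ components tangent to the surrogate at the true $x$. For a nonlinear surrogate this tangent space turns with $x$. The same entries can then be spent on about $r$ separate regressions, each of which has to be accurate only on a cell of volume $1/r$.

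\subsection{Literature overview}

The closest work is \cite{SH}, which introduces OAE, analyses its optimisation and its empirical approximation, and compares it with EEA numerically. Cvetkovi\'c et al.\ \cite{CLBV} give upper bounds on the KL error of several approximate posteriors, including the enhanced noise posterior, and study observation operators that suppress the model error. Calvetti and Somersalo \cite{CS} relate EEA to projecting out the leading eigenvectors of the error covariance. Our formula for $\LE$ is a two-sided quantitative form of that picture.

Stability and contraction results for surrogate posteriors, such as \cite{ST,SS}, require the surrogate error to tend to zero. With a fixed error, the uncorrected posterior of a polynomial surrogate can become singular to the true one as the noise vanishes \cite{LMTC}. Gaussian fields are a standard description of model discrepancy \cite{KOH}, and independent outputs are a common choice for emulators; see, e.g., \cite{RULT}. The orthogonality of the discrepancy to the derivatives of the model is familiar from calibration \cite{TW,Plumlee}, where it holds at one best-fitting parameter for a given norm. We choose the norm so that it holds, exactly or approximately, at all parameters at once. The negative of the OAE objective is also known in mismatched decoding, where it defines the generalised mutual information \cite{Scarlett}.

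Several of our tools come from approximation theory. The Gaussian regression argument is that of \cite{HMT,HKNPU}, and local approximations are joined as in the partition of unity method \cite{MB}. Lower bounds by counting sign patterns go back to Warren \cite{Warren}.

\emph{Structure of the paper.} Section~\ref{sec:loss} gives deterministic estimates for the information loss. Section~\ref{sec:gauss} proves the sharp rates for Gaussian model errors. Section~\ref{sec:poly} treats polynomial errors, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Information loss of the approximation error model}\label{sec:loss}

From now on, $\mu_0$ has a Lebesgue density with values in $[1/L,L]$ for some $L\ge1$, and $A,\wA:X\to\R^m$ are bounded and measurable. Given $x,x'\in X$, we abbreviate $\Delta x=x'-x$ and $\Delta f=f(x')-f(x)$. To the surrogate we attach the spaces
\[
 \U=\operatorname{span}\{\Delta\wA:x,x'\in X\}\subset\R^m,\qquad \Sp=\operatorname{span}\{1,\wA_1,\dots,\wA_m\}.
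\]
Its rank is $r=\dim\U=\dim\Sp-1$.

The log-odds of $x'$ against $x$ under \eqref{eq:aem} are affine in the data:
\begin{equation}\label{eq:odds}
 \Lambda_{x,x'}(y):=\log\frac{\hat\rho(x'|y)}{\hat\rho(x|y)}=\ip{G\Delta\wA}{y-\wA(x)-\xi}-\tfrac12\norm{\Delta\wA}_G^2.
\end{equation}
As in \cite{SH}, we split the loss as $\Loss=\I+\J$, where $\I=\E^\lambda\KL{\mu(\cdot|y)}{\mu_0}$ is the mutual information of $x$ and $y$, and
\begin{equation}\label{eq:J}
 \J(\xi,G)=-\E^\lambda\log\hat\rho(x|y)=\E^\lambda\log\int_X\exp\Lambda_{x,x'}(y)\,\mu_0(dx').
\end{equation}

We will twice use the following coupling. Partition $X$ into cubes of side $a$, where $1/a$ is an integer. Draw $x\sim\mu_0$, and draw $x'$ from $\mu_0$ conditioned on the cube containing $x$, independently of $\epsilon$. We call $(x,x')$ an \emph{$a$-pair}. Given the cube, its two points are independent and identically distributed.

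\begin{lemma}\label{lem:width}
If $A$ and $\wA$ are $K\sqrt m$-Lipschitz, then for all $(\xi,G)$,
\[
 -\J(\xi,G)\le\tfrac n2\log(1+m\norm G)+C(n,L,K).
\]
\end{lemma}

\begin{proof}
Restrict the integral in \eqref{eq:J} to the cube of $x$ and apply Jensen's inequality. For an $a$-pair this gives $\J\ge\log(a^n/L)+\E\,\Lambda_{x,x'}(A(x))$. The pair is exchangeable and $\Lambda_{x',x}=-\Lambda_{x,x'}$, so
\[
 \E\,\Lambda_{x,x'}(A(x))=\tfrac12\E\big[\Lambda_{x,x'}(A(x))-\Lambda_{x,x'}(A(x'))\big]=-\tfrac12\E\ip{G\Delta\wA}{\Delta A}\ge-\tfrac n2K^2ma^2\norm G.
\]
Take $1/a=\lceil(1+m\norm G)^{1/2}\rceil$.
\end{proof}

The next lemma bounds $\J$ from above in terms of the tangential part of the model error.

\begin{lemma}\label{lem:score}
Let $G_0\in\Sm$ and let $v:X\to\R^m$ satisfy $\Delta v=G_0\Delta\wA$. Suppose that for some $K>0$, some $\beta\in L^2(\mu_0)$ and all $x,x'\in X$,
\begin{gather*}
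 \norm{\Delta\wA}_{G_0}^2\ge m\norm{\Delta x}^2,\qquad \norm{\Delta v}\le K\sqrt m\norm{\Delta x},\\
 \ip{\Delta v}{A(x)-\wA(x)}\le\sqrt m\,\beta(x)\norm{\Delta x}+\tfrac m8\norm{\Delta x}^2.
\end{gather*}
Then, with $\sigma^2=4K^2\delta^2+\E^{\mu_0}\beta^2$,
\[
 \J(0,\sigma^{-2}G_0)\le n\log(\sigma/\sqrt m)+C(n,L).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, we may move the expectation over $\epsilon$ inside the logarithm in \eqref{eq:J}. The exponent becomes
\[
 \sigma^{-2}\Big(\ip{\Delta v}{A(x)-\wA(x)}-\tfrac12\norm{\Delta\wA}_{G_0}^2+\frac{\delta^2}{2\sigma^2}\norm{\Delta v}^2\Big).
\]
The last term in the bracket is at most $\frac m8\norm{\Delta x}^2$, and $\sqrt m\,\beta\norm{\Delta x}\le2\beta^2+\frac m8\norm{\Delta x}^2$. Hence the exponent is at most $\sigma^{-2}(2\beta(x)^2-\frac m8\norm{\Delta x}^2)$. Integrate over $x'$ and use $\E^{\mu_0}\beta^2\le\sigma^2$.
\end{proof}

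\begin{corollary}\label{cor:info}
If $\frac12\sqrt m\norm{\Delta x}\le\norm{\Delta A}\le K\sqrt m\norm{\Delta x}$ for all $x,x'$, then $|\I-n\log(\sqrt m/\delta)|\le C(n,L,K)$.
\end{corollary}

\begin{proof}
Use $A$ as its own surrogate. Then $\I=-\J(0,\delta^{-2}I_m)$, and Lemma~\ref{lem:width} gives the upper bound. Since $\Loss\ge0$, we also have $\I\ge-\J(\xi,G)$ for all $(\xi,G)$. Lemma~\ref{lem:score} with $G_0=4I_m$ and $\beta=0$ gives the lower bound.
\end{proof}

Finally, we record the freedom that positivity of $G$ leaves in the choice of $v$.

\begin{lemma}\label{lem:free}
Let $w:X\to\U^\perp$ be any map with components in $\Sp$. There is $G_0\in\Sm$ such that
\[
 G_0\Delta\wA=\Delta(\wA+w)\quad\text{and}\quad\norm{\Delta\wA}_{G_0}=\norm{\Delta\wA}\qquad\text{for all }x,x'\in X.
\]
\end{lemma}

\begin{proof}
The map $w$ is an affine function of $\wA$, so $\Delta w=W\Delta\wA$ for a linear map $W:\U\to\U^\perp$. On $\U\oplus\U^\perp$ take
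\[
 G_0=\begin{pmatrix}I&W^\top\\W&I+WW^\top\end{pmatrix}.
\]
The Schur complement of its first block is the identity, so $G_0$ is positive definite.
\end{proof}

\section{Gaussian model errors}\label{sec:gauss}

\subsection{Assumptions and main theorem}

Fix $s>1$ and put $t=s+n/2$. The factor $\sqrt m$ below means that an average sensor has sensitivity of order one.

\begin{assumption}\label{ass:sur}
The surrogate satisfies the following conditions.
\begin{itemize}
\item[(A1)] (Smooth embedding) $\norm{\Delta\wA}\ge\sqrt m\norm{\Delta x}$ for all $x,x'$, and $\norm{D^j\wA}_\infty\le L\sqrt m$ for $1\le j\le\lceil t\rceil+1$.
\item[(A2)] (Redundant sensors) $r\le m/2$.
\item[(A3)] (Resolution) Let $d=r^{1/n}$ and $\omega_z(x)=(1+d\norm{x-z})^{-4t}$. For each $z\in X$ there is $\psi_z\in\Sp^n$ with $D\psi_z(z)=I_n$ and
\[
 \norm{D^j\psi_z(x)}\le Ld^{j-1}\omega_z(x)\qquad\text{for }x\in X,\ 1\le j\le\lceil t\rceil+1.
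\]
\end{itemize}
\end{assumption}

Condition (A3) concerns only the span $\Sp$. It does not require the nonlinear terms of $\wA$ to be large.

\begin{remark}[Polynomial surrogates]\label{rem:poly}
Let $\Pol_{d_0}$ denote the polynomials of total degree at most $d_0$. Condition (A3) holds, with a constant depending only on $n$, $s$ and $c$, whenever $\Pol_{d_0}\subset\Sp$ for some $d_0\ge\max(1,cr^{1/n})$. This includes every polynomial surrogate of degree $d_0$ that is \emph{non-degenerate}, meaning that the coefficient vectors of all monomials of degree $1,\dots,d_0$ are linearly independent.

To see this, put $M=\lceil4t\rceil+1$ and let $l$ be the largest odd integer with $1+nM(l-1)\le d_0$. Then $l\asymp d$. The function $S(u)=\sin(l\arcsin u)/(lu)$ is a polynomial of degree $l-1$ with $S(0)=1$. It satisfies $|S(u)|\lesssim(1+l|u|)^{-1}$ for complex $u$ with $|\operatorname{Re}u|\le3/4$ and $|\operatorname{Im}u|\le1/(4l)$. Cauchy's estimates give $|S^{(j)}(u)|\lesssim l^j(1+l|u|)^{-1}$ on $[-1/2,1/2]$. By the Leibniz rule, $\psi_z(x)=(x-z)\prod_{i=1}^nS((x_i-z_i)/2)^M$ has the required properties.
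\end{remark}

Let $\zeta$ be a fixed centred Gaussian field on $X$ whose Cameron--Martin space $\Hs$ is $H^t(X)$, up to equivalence of norms. The standard example is a Mat\'ern field of smoothness $s$. Since $s>1$, we have $\E\Lip(\zeta)^2<\infty$ (see Section~\ref{sec:tools}), and we set $h_0=\min\{1,(8\,\E\Lip(\zeta)^2)^{-1/2}\}$.

\begin{assumption}\label{ass:err}
The forward map is $A=A_0+he$. Here $A_0$ is a deterministic map satisfying (A1), $0<h\le h_0$, and $e_1,\dots,e_m$ are independent copies of $\zeta$.
\end{assumption}

The error $e$ is drawn once and then fixed. Both EEA and OAE are computed for the resulting map $A$, and the probabilities in the statements below refer to this draw. We write
\[
 \Phi(N)=\frac n2\log\Big(1+\frac{h^2N^{-2s/n}}{\delta^2}\Big).
\]

\begin{theorem}[Sharp rates]\label{thm:main}
For each $\kappa\in(0,1)$ there are $C_\kappa$ and $m_\kappa$, depending only on $\kappa$, $n$, $s$, $L$ and the law of $\zeta$, with the following property. Let Assumptions~\ref{ass:sur} and~\ref{ass:err} hold with $A_0=\wA$, and let $m\ge m_\kappa$. Then, with probability at least $1-\kappa$, simultaneously for all $\delta\in(0,1]$,
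\[
 |\LE-\Phi(m)|\le C_\kappa\qquad\text{and}\qquad|\LO-\Phi(mr)|\le C_\kappa.
\]
\end{theorem}

In particular, $\LE-\LO=s\log r+O(1)$ for $\delta\le h(mr)^{-s/n}$. At $\delta=h(mr)^{-s/n}$ the OAE loss is still bounded, although the model error in a typical sensor exceeds the noise by a factor of order $(mr)^{s/n}$.

The theorem follows from Propositions~\ref{prop:eea} and~\ref{prop:upper} and Theorem~\ref{thm:lower}. In these results, \emph{with high probability} refers to the quantifiers of Theorem~\ref{thm:main}, including the uniformity in $\delta$. For the rest of this section $m$ is large, and the constants $c$, $C$ and those in $\lesssim$ depend only on $n$, $s$, $L$ and the law of $\zeta$.

\subsection{Auxiliary Gaussian estimates}\label{sec:tools}

For continuous centred Gaussian fields, we say that $f$ is \emph{dominated} by $f'$ if the covariance of $f'$ minus that of $f$ is positive semi-definite. We use two standard facts \cite{Bogachev,DS}.
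\begin{itemize}
\item[(G1)] If $f$ is dominated by $f'$, then $f'$ has the law of $f$ plus an independent centred Gaussian field. Hence $\E|f|^2\le\E|f'|^2$ for every lower semicontinuous seminorm $|\cdot|$ on $C(X)$. If $f=\sum_jg_jTu_j$, with independent standard normal $g_j$, an orthonormal basis $(u_j)$ of a Hilbert space and a bounded operator $T$ into the Cameron--Martin space of $f'$, then $f$ is dominated by $\norm Tf'$.
\item[(G2)] For $N\ge p$, all singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt N$, with probability at least $1-2\exp(-u^2/2)$.
\end{itemize}

A Mat\'ern field with Cameron--Martin space $H^{t'}(X)$ has continuous paths if $t'>n/2$, and $C^1$ paths if $t'>n/2+1$. Fernique's theorem and (G1) thus give $\E\Lip(\zeta)^2<\infty$. By the law of large numbers, $h\Lip(e)\le\sqrt m/2$ with probability tending to one. On this event $A$ is $2L\sqrt m$-Lipschitz, and Corollary~\ref{cor:info} yields
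\begin{equation}\label{eq:I}
 |\I-n\log(\sqrt m/\delta)|\le C\qquad\text{for all }\delta\in(0,1].
\end{equation}

Choose an orthonormal basis $(\varphi_j)$ of $\Hs$ that is also orthogonal in $L^2(\mu_0)$, with $\gamma_j=\norm{\varphi_j}_{L^2(\mu_0)}^2$ non-increasing. The $\gamma_j$ are the squared singular values of a Sobolev embedding, so $\gamma_j\asymp j^{-2t/n}$ \cite{ET}. We may write
\[
 e=\sum_{j\ge1}g_j\varphi_j,\qquad g_j\sim\mathcal N(0,I_m)\text{ independent}.
\]
For a closed subspace $V\subset\Hs$, let $\zeta_V$ be the centred Gaussian field with Cameron--Martin space $V$. Put
\[
 q=\lfloor m/4\rfloor,\qquad k=\lfloor q/8\rfloor,\qquad\Hs_k=\overline{\operatorname{span}}\{\varphi_j:j>k\},\qquad s'=(1+s)/2.
\]
For $u\in\Hs_k$ we have $\norm u_{L^2}\lesssim m^{-t/n}\norm u_\Hs$, and by interpolation $\norm u_{H^{t-s'}}\lesssim m^{-s'/n}\norm u_\Hs$. As $t-s'>n/2$, comparison with a Mat\'ern field gives
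\begin{equation}\label{eq:sup}
 \E\norm{\zeta_V}_\infty^2\lesssim m^{-2s'/n}\qquad\text{for all closed }V\subset\Hs_k.
\end{equation}

Under (A2), the first $k$ modes of the error can be cancelled globally. The law of $e$ is rotation invariant. After a rotation and a translation of the data space, we may therefore assume that $\wA$ takes values in $\U=\R^r\times\{0\}$, which we identify with $\R^r$. Split $e=(e^0,e^1,e^2,e^3)$ into blocks of sizes $r$, $q$, $q$ and $m-r-2q$, and split each $g_j$ likewise. For $i=0,1$, let $\Omega_i$ have the columns $g_1^i,\dots,g_k^i$. Set $B=\Omega_0\Omega_1^+$, where $+$ denotes the pseudoinverse. Then $B\Omega_1=\Omega_0$ almost surely, so
\begin{equation}\label{eq:global}
 \tilde e:=e^0-Be^1=\sum_{j>k}(g_j^0-Bg_j^1)\varphi_j.
\end{equation}
By (G2), $\norm B\le C$ outside an event of probability $C\exp(-cm)$. Note that $B$ is independent of $(g_j)_{j>k}$ and of $e^2$.

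\subsection{The enhanced error approach}

\begin{proposition}\label{prop:eea}
Let Assumption~\ref{ass:err} hold with $A_0=\wA$, and assume (A2). Then $|\LE-\Phi(m)|\le C_\kappa$ with high probability.
\end{proposition}

\begin{proof}
Put $\sigma^2=\delta^2+h^2m^{-2s/n}\le2$, so that $\Phi(m)=n\log(\sigma/\delta)$. Let $\Gamma_e=\operatorname{Cov}^{\mu_0}(e)$.

\emph{Lower bound.} Take a $4m$-dimensional subspace of $\operatorname{span}(\varphi_1,\dots,\varphi_{4m+1})$ that is orthogonal to the constants in $L^2(\mu_0)$. The $L^2(\mu_0)$-projection of $\zeta$ onto it has covariance at least $\gamma_{4m+1}I$. Hence $\Gamma_e\succeq\gamma_{4m+1}W^\top W$ for a $4m\times m$ standard Gaussian matrix $W$. By (G2), with probability tending to one,
\begin{equation}\label{eq:Gup}
 \Gamma_e\succeq cm^{1-2t/n}I_m=cm^{-2s/n}I_m,\qquad\text{and so}\qquad\norm{G_*}\lesssim\sigma^{-2}.
\end{equation}
Lemma~\ref{lem:width} and \eqref{eq:I} give $\LE\ge\Phi(m)-C$.

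\emph{Upper bound.} Grouping the indices $j>k$ into blocks of length $k$ and using (G2), we find
\[
 \E\Big\|\sum_{j>k}\gamma_jg_jg_j^\top\Big\|\lesssim m\sum_{i\ge1}(ik)^{-2t/n}\lesssim m^{-2s/n}.
\]
For $u\in\U$ put $\bar u=(u,-B^\top u,0,0)$. By \eqref{eq:global}, $\ip{\bar u}{\Gamma_e\bar u}\le\sum_{j>k}\gamma_j\ip{\bar u}{g_j}^2$. Markov's inequality shows that, with high probability, $\norm{\bar u}_{\Gamma_*}^2\le C_\kappa\sigma^2\norm u^2$ for all $u\in\U$. Since $\norm u^2=\ip u{\bar u}\le\norm u_{G_*}\norm{\bar u}_{\Gamma_*}$, it follows that
\[
 \norm{\Delta\wA}_{G_*}^2\ge C_\kappa^{-1}\sigma^{-2}m\norm{\Delta x}^2.
\]
Let $\eta=G_*(y-\wA(x)-\xi_*)$ and $Z=\sup_{z\in X}\norm{D\wA(z)^\top\eta}$. We have $\E^\lambda\eta\eta^\top=G_*$. By the Sobolev embedding, (A1) and \eqref{eq:Gup},
\[
 \E^\lambda Z^2\lesssim\sum_{1\le|\alpha|\le\lceil t\rceil+1}\int_X\norm{\partial^\alpha\wA(z)}_{G_*}^2\,dz\lesssim m\sigma^{-2}.
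\]
Now \eqref{eq:odds} gives
\[
 \Lambda_{x,x'}(y)\le Z\norm{\Delta x}-\frac{m\norm{\Delta x}^2}{2C_\kappa\sigma^2}\le\frac{C_\kappa\sigma^2Z^2}{m}-\frac{m\norm{\Delta x}^2}{4C_\kappa\sigma^2}.
\]
Inserting this into \eqref{eq:J} and enlarging $C_\kappa$, we obtain $\J(\xi_*,G_*)\le n\log(\sigma/\sqrt m)+C_\kappa$. It remains to add \eqref{eq:I}.
\end{proof}

\subsection{Construction of a near-optimal precision}

\begin{proposition}\label{prop:upper}
Let Assumptions~\ref{ass:sur} and~\ref{ass:err} hold, and let $\norm{A_0-\wA}_\infty\le h(mr)^{-s/n}$. Then $\LO\le\Phi(mr)+C_\kappa$ with high probability.
\end{proposition}

We need two lemmas. The first says that $k$ linear conditions, concentrated near a point, are as effective there as $kr$ conditions spread over $X$.

\begin{lemma}\label{lem:local}
Let $1\le r\le m$ and $d=r^{1/n}$. For each $z\in X$ there are at most $k$ continuous linear functionals on $C(X)$ whose common kernel $V_z$ in $\Hs$ satisfies
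\[
 \E\,\zeta_{V_z}(x)^2\lesssim(mr)^{-2s/n}(1+d\norm{x-z})^{4s},\qquad x\in X.
\]
\end{lemma}

\begin{proof}
For $0\le j\le\lceil\log_2d\rceil$, choose a cube in $X$ of side at most $2^{j+1}/d$ that contains $\{x\in X:\norm{x-z}_\infty\le2^j/d\}$. Divide it into $\lceil k_02^{-j}\rceil^n$ equal cubes, where $k_0=cm^{1/n}$. As functionals, take the integrals over each small cube against the monomials of degree less than $t$. Their number is at most $C(k_0^n+\log m)$, which is at most $k$ if $c$ is small and $m$ is large.

Given $x$, let $j\ge0$ be minimal with $d\norm{x-z}_\infty\le2^j$. Then $2^j\le2(1+d\norm{x-z})$, and $x$ lies in a small cube $Q$ of side $a\le2\cdot4^j/(k_0d)$. For $u\in V_z$, the Bramble--Hilbert lemma \cite{DuS} and the scaled Sobolev embedding give $|u(x)|\lesssim a^{t-n/2}|u|_{H^t(Q)}\lesssim a^s\norm u_\Hs$. The claim follows because $\E\,\zeta_{V_z}(x)^2$ is the supremum of $u(x)^2$ over the unit ball of $V_z$.
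\end{proof}

The second lemma is a version of the regression argument in \cite{HMT,HKNPU}.

\begin{lemma}\label{lem:reg}
Let $V\subset\Hs$ be the common kernel of at most $q/4$ continuous linear functionals on $C(X)$. Let $u=(u_1,\dots,u_q)$ consist of independent copies of $\zeta$, and let $f$ be an independent centred Gaussian field dominated by $K\zeta$. There is a random vector $b\in\R^q$ such that the event $\mathcal E=\{\norm b\le CK\}$ has probability at least $1-C\exp(-cq)$ and
\[
 \E\big[\mathbf 1_{\mathcal E}\,|f-\ip bu|^2\big]\lesssim K^2\,\E|\zeta_V|^2
\]
for every continuous seminorm $|\cdot|$ on $C(X)$.
\end{lemma}

\begin{proof}
We may take the functionals $\ell=(\ell_1,\dots,\ell_p)$ orthonormal in $\Hs^*$. The orthogonal projection $P$ of $\Hs$ onto $V$ then extends continuously to $C(X)$. The field $P\zeta$ has the law of $\zeta_V$ and is independent of $\ell(\zeta)\sim\mathcal N(0,I_p)$.

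Let $\Omega=(\ell_i(u_j))\in\R^{p\times q}$ and $b=\Omega^+\ell(f)$. The covariance of $\ell(f)$ is at most $K^2I_p$. By (G2), outside an event of probability $C\exp(-cq)$, the least singular value of $\Omega$ is at least $\sqrt q/4$ and $\norm{\ell(f)}\le CK\sqrt q$. This gives the bound on $b$.

Since $\Omega b=\ell(f)$, we have $f-\ip bu=Pf-\ip b{Pu}$. The first term is dominated by $K\zeta_V$. Conditionally on $b$, the second has the law of $\norm b\zeta_V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We condition on $\Omega_0$ and $\Omega_1$, and assume $\norm B\le C$.

\emph{Step 1: a local decomposition of vector fields.} Take a uniform grid in $X$ of spacing comparable to $1/d$, such that each point is within $1/(2Ld)$ of a node. Index the scalar components of the maps $\psi_z$, for nodes $z$, by $\nu=(z,i)$, and put $\omega_\nu=\omega_z$. There are at most $Cr$ indices, and $\sum_\nu\omega_\nu\lesssim1$. For a node $z$ nearest to $x$ we have $\norm{D\psi_z(x)-I_n}\le1/2$. Therefore
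\[
 \Sigma=\sum_\nu\nabla\psi_\nu\nabla\psi_\nu^\top\succeq\tfrac14I_n,\qquad\norm{D^j\Sigma}_\infty\lesssim d^j\quad(0\le j\le\lceil t\rceil).
\]
The fields $\eta_\nu=\Sigma^{-1}\nabla\psi_\nu$ obey the same derivative bounds. We use them to decompose the tangential error that remains after \eqref{eq:global}:
\begin{equation}\label{eq:frame}
 D\wA^\top\tilde e=\sum_\nu f_\nu\nabla\psi_\nu,\qquad f_\nu=\ip{D\wA\,\eta_\nu}{\tilde e}.
\end{equation}

\emph{Step 2: each $f_\nu$ is dominated by $C\sqrt m\,\zeta$.} If a vector-valued $\phi$ satisfies $\norm{D^j\phi}_\infty\le d^j$ for $0\le j\le\lceil t\rceil$, then
\begin{equation}\label{eq:mult}
 \norm{\ip\phi u}_{H^t}\lesssim\norm u_{H^t}+d^t\norm u_{L^2},
\end{equation}
with a constant independent of the number of components. Indeed, extend $\phi$ and $u$ to $\R^n$ by Stein's operator \cite{Stein}, and dilate by $d$ to reduce to $d=1$. That case follows from the Leibniz rule at integer orders and from interpolation between them.

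By \eqref{eq:global}, $f_\nu$ is the pointwise inner product of $\phi_\nu=(I,-B)^\top D\wA\,\eta_\nu$ with a Gaussian field whose Cameron--Martin space is $\Hs_k^{r+q}$. We have $\norm{D^j\phi_\nu}_\infty\lesssim\sqrt m\,d^j$. By \eqref{eq:mult}, the operator $u\mapsto\ip{\phi_\nu}u$ from $\Hs_k^{r+q}$ to $\Hs$ has norm at most $C\sqrt m(1+d^tm^{-t/n})\lesssim\sqrt m$. Now (G1) gives the domination.

\emph{Step 3: one regression for each index.} Apply Lemma~\ref{lem:reg} with $f=f_\nu$, $u=e^2$ and $V=V_z\cap\Hs_k$, which is defined by at most $2k\le q/4$ functionals. We obtain vectors $b_\nu$ and residuals $R_\nu=f_\nu-\ip{b_\nu}{e^2}$. The event $\mathcal E$ that $\norm{b_\nu}\le C\sqrt m$ for all $\nu$ has probability at least $1-Cm\exp(-cm)$. By Lemma~\ref{lem:local} and \eqref{eq:sup},
\begin{align}
 \E\big[\mathbf 1_{\mathcal E}R_\nu(x)^2\big]&\lesssim m\,(mr)^{-2s/n}(1+d\norm{x-z})^{4s},\label{eq:R1}\\
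 \E\big[\mathbf 1_{\mathcal E}\norm{R_\nu}_\infty^2\big]&\lesssim m^{1-2s'/n}.\label{eq:R2}
\end{align}
In the four blocks of $\R^m$, define
\[
 v=\Big(\wA,\ -B^\top\wA,\ -\sum_\nu\psi_\nu b_\nu,\ 0\Big).
\]
Lemma~\ref{lem:free} provides $G_0\in\Sm$ with $G_0\Delta\wA=\Delta v$ and $\norm{\Delta\wA}_{G_0}^2\ge m\norm{\Delta x}^2$. On $\mathcal E$, the map $v$ is $C\sqrt m$-Lipschitz, because $\sum_\nu\omega_\nu\lesssim1$. Moreover,
\begin{equation}\label{eq:pair}
 \ip{v(x')}{e(x)}=\ip{\wA(x')}{\tilde e(x)}-\sum_\nu\psi_\nu(x')\big(f_\nu(x)-R_\nu(x)\big).
\end{equation}

\emph{Step 4: first-order terms.} By \eqref{eq:frame}, the gradient of \eqref{eq:pair} in $x'$ at $x'=x$ is $F(x)=\sum_\nu R_\nu(x)\nabla\psi_\nu(x)$. The Cauchy--Schwarz inequality gives $\norm F^2\lesssim\sum_\nu\omega_\nu R_\nu^2$. Since $4t-4s=2n$, the integral of $\omega_z(x)(1+d\norm{x-z})^{4s}$ is at most $Cd^{-n}=C/r$. Summing \eqref{eq:R1} over $\nu$, we get
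\begin{equation}\label{eq:F}
 \E\big[\mathbf 1_{\mathcal E}\norm F_{L^2(\mu_0)}^2\big]\lesssim m\,(mr)^{-2s/n}.
\end{equation}

\emph{Step 5: second-order terms.} We have $\norm{f_\nu}_\infty\lesssim\sqrt m\norm{\tilde e}_\infty$. Hence the Hessian of \eqref{eq:pair} in $x'$ is bounded, uniformly in $x$ and $x'$, by
\[
 H=Cd\Big(\sqrt m\norm{\tilde e}_\infty+\max_\nu\norm{R_\nu}_\infty\Big).
\]
By \eqref{eq:sup} and \eqref{eq:global}, $\E\norm{\tilde e}_\infty^2\lesssim m^{1-2s'/n}$. We bound the squared maximum by the sum of squares, and use \eqref{eq:R2} and $d^n=r\le m$. This gives
\[
 \E[\mathbf 1_{\mathcal E}H^2]\lesssim m^{2-2(s'-1)/n}=o(m^2).
\]
Thus $H\le m/4$ with probability tending to one.

On this event and $\mathcal E$, Taylor's formula and $A-\wA=he+(A_0-\wA)$ show that Lemma~\ref{lem:score} applies with $K=C$ and
\[
 \beta(x)=hm^{-1/2}\norm{F(x)}+Ch(mr)^{-s/n}.
\]
By \eqref{eq:F} and Markov's inequality, $\E^{\mu_0}\beta^2\le C_\kappa h^2(mr)^{-2s/n}$ with high probability. None of these events depends on $\delta$. Lemma~\ref{lem:score} and \eqref{eq:I} finish the proof.
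\end{proof}

\subsection{A lower bound for arbitrary surrogates}

The converse needs no regularity of the surrogate and no relation between $\wA$ and $A_0$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:err} hold, and let $\wA$ be any deterministic bounded measurable surrogate of rank at most $r$, where $1\le r\le m$. Then $\LO\ge\Phi(mr)-C_\kappa$ with high probability.
\end{theorem}

If a posterior distinguishes two nearby points, then the hyperplane $\{\Lambda_{x,x'}=0\}$ passes between their data. We show that $O(mr)$ parameters cannot place these hyperplanes correctly in many more than $mr$ cells.

\begin{proof}
For $T>0$ let
\[
 \pi(T)=\sup_{\xi,G,\delta}\ \lambda\{(x,y):\hat\rho(x|y)>T\}.
\]
This is a function of $e$. The probabilities involved are lower semicontinuous in $(\xi,G,\delta)$, so this supremum and those below may be taken over a countable dense set. Let $p=3mr$. Choose lengths $a\le b$ such that $1/b$ and $b/a$ are integers and $N:=b^{-n}\ge p$.

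\emph{Step 1: large densities force separation.} Fix $e$ and $(\xi,G,\delta)$. Let $(x,x')$ be an $a$-pair, and put $y=A(x)+\delta\epsilon$ and $y'=A(x')+\delta\epsilon$, with the same noise. Consider the event
\[
 \mathcal E=\{\Lambda_{x,x'}(y)<0<\Lambda_{x,x'}(y')\}.
\]
Given the cube and $\epsilon$, the events $\{\hat\rho(x|y)>T\}$ and $\{\hat\rho(x'|y')>T\}$ are independent and equally likely. By Jensen's inequality, both occur with probability at least $\lambda\{\hat\rho>T\}^2$. The set $\{\hat\rho(\cdot|y)>T\}$ has prior mass at most $1/T$, so it contains $x'$ with probability at most $L/(Ta^n)$. The same holds with the roles of the two points exchanged. Consequently,
\begin{equation}\label{eq:sep}
 \lambda\{\hat\rho>T\}^2\le\Pr(\mathcal E\,|\,e)+\frac{2L}{Ta^n}.
\end{equation}

\emph{Step 2: independent shifts of the error.} Partition $X$ into $N$ cubes $Q$ of side $b$, and sort them into $2^n$ classes by the parities of their coordinates. Fix one class. Let $\chi_Q$ be rescaled copies of a smooth bump, equal to one on $Q$ and supported in the interior of the concentric cube of side $2b$. Their supports are disjoint. Thus
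\[
 \Big\|\sum_Qc_Q\chi_Q\Big\|_{H^j}\lesssim b^{n/2-j}\Big(\sum_Qc_Q^2\Big)^{1/2}
\]
for integers $0\le j\le\lceil t\rceil$, and by interpolation for $j=t$. By (G1) we may represent the error as
\[
 e=e'+\tau\sum_Qz_Q\chi_Q,\qquad\tau=cb^s,
\]
where the vectors $z_Q\sim\mathcal N(0,I_m)$ and the field $e'$ are independent. On a cube $Q$ of the class, $e=e'+\tau z_Q$.

\emph{Step 3: few separations can be achieved.} For each $Q$ in the class, draw an independent copy $(x_Q,x_Q',\epsilon_Q)$ of $(x,x',\epsilon)$ conditioned on $x\in Q$. Let $Y_Q=Y_Q(\xi,G,\delta)$ be the indicator of $\mathcal E$ for this copy. Since $\mu_0(Q)\le L/N$, the class contributes at most
\[
 \frac LN\,\E\sup_{\xi,G,\delta}\sum_QY_Q
\]
to $\E\sup_{\xi,G,\delta}\Pr(\mathcal E\,|\,e)$.

Condition on $e'$ and on all the copies. Then $Y_Q$ depends only on $z_Q$, and $y'-y=A(x_Q')-A(x_Q)$ does not depend on $z_Q$. If $G\Delta\wA=0$, then $Y_Q=0$. Otherwise $\Lambda_{x,x'}(y)/\norm{G\Delta\wA}$ is Gaussian with standard deviation $h\tau$, and $Y_Q=1$ requires it to lie in $(-\norm{y'-y},0)$. The conditional mean of $Y_Q$ is therefore at most $\norm{A(x_Q')-A(x_Q)}/(h\tau)$, for all $(\xi,G,\delta)$. The expectation of this bound is at most $C\sqrt m\,a/(hb^s)$.

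To control the fluctuations, observe from \eqref{eq:odds} that $\Lambda_{x,x'}(y)$ and $\Lambda_{x,x'}(y')$ are linear functions of
\[
 \big(G|_\U,\ \delta G|_\U,\ P_\U G\xi\big),
\]
where $P_\U$ is the orthogonal projection onto $\U$. This vector lies in a space of dimension at most $p$. By the Sauer--Shelah lemma, at most $N$ homogeneous linear inequalities in $\R^p$ have at most $(3N/p)^p$ patterns of truth values. So, for each outcome, the vector $(Y_Q)_Q$ takes at most $(3N/p)^{2p}$ values as the parameters vary. Symmetrisation and the maximal inequality for finitely many Rademacher sums \cite{BLM} bound the expected supremum of the conditionally centred sum by $C\sqrt{Np\log(3N/p)}\lesssim N(p/N)^{1/3}$.

Summing over the classes and using \eqref{eq:sep}, we arrive at
\begin{equation}\label{eq:tail}
 \E\,\pi(T)^2\lesssim\frac1{Ta^n}+\frac{\sqrt m\,a}{hb^s}+(pb^n)^{1/3}.
\end{equation}

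\emph{Step 4: integration of the tail.} Put $a_*=hm^{-1/2}(mr)^{-s/n}$. For $u\ge0$ let $\vartheta=\exp(-u/(2n(s+1)))$, and take
\[
 T=a_*^{-n}\exp(u),\qquad b\asymp\vartheta p^{-1/n},\qquad a\asymp\vartheta^{s+1}a_*.
\]
The constraints on $a$ and $b$ can be met because $a_*\le(mr)^{-1/n}$. The three terms in \eqref{eq:tail} are then of order $\exp(-u/2)$, $\vartheta$ and $\vartheta^{n/3}$. Hence
\[
 \Xi=\int_0^\infty\pi\big(a_*^{-n}\exp(u)\big)\,du\qquad\text{satisfies}\qquad\E\,\Xi\le C.
\]
For all $(\xi,G,\delta)$ we have $-\J=\E^\lambda\log\hat\rho\le n\log(1/a_*)+\Xi$. By Markov's inequality and \eqref{eq:I}, with high probability,
\[
 \LO\ge n\log\big(h(mr)^{-s/n}/\delta\big)-C_\kappa.
\]
Together with $\LO\ge0$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Propositions~\ref{prop:eea} and~\ref{prop:upper} and Theorem~\ref{thm:lower}, each with $\kappa/3$.
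\end{proof}

Theorem~\ref{thm:lower} gives $\LO\ge\Phi(m^2)-C_\kappa$ for every deterministic surrogate. Because (A3) involves only the span $\Sp$, this limit is reached by an arbitrarily small change of a low-rank model.

\begin{corollary}\label{cor:enrich}
Let Assumption~\ref{ass:err} hold, and let $A_0$ have rank at most $m/4$. There are a deterministic polynomial map $\phi$ and a deterministic $\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, the surrogate $\wA=A_0+\tau\phi$ satisfies $|\LO-\Phi(m^2)|\le C_\kappa$ with high probability.
\end{corollary}

\begin{proof}
Let $d_0$ be maximal with $\dim\Pol_{d_0}\le m/4$. Take $\phi(x)=\sum_{|\alpha|\le d_0}x^\alpha u_\alpha$, with orthonormal vectors $u_\alpha$ perpendicular to all differences $\Delta A_0$. Then $\Pol_{d_0}\subset\Sp$ and $cm\le r\le m/2$, so (A2) holds, and (A3) holds by Remark~\ref{rem:poly}. For small $\tau$, condition (A1) holds with $2L$ in place of $L$, and $\tau\norm\phi_\infty\le h(mr)^{-s/n}$. Proposition~\ref{prop:upper} and Theorem~\ref{thm:lower} apply, and $|\Phi(mr)-\Phi(m^2)|\le C$.
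\end{proof}

\section{Polynomial model errors}\label{sec:poly}

If the error has finitely many modes, its tangential part can be cancelled exactly. The gap between the two methods then becomes unbounded for a single fixed problem. No Gaussian assumption on the error is needed here. A non-degenerate polynomial surrogate is always an embedding, so (A1) is only a normalisation in this section.

\begin{theorem}\label{thm:poly}
There is $c_n>0$, depending only on $n$, with the following property. Let $n\le d_0\le d_1$ and $N=\dim\Pol_{d_1}$. Let $\wA$ satisfy (A1) and (A2), with $\Sp=\Pol_{d_0}$. For Lebesgue-almost every $e\in\Pol_{d_1}^m$ there is $h_1>0$ such that, for $A=\wA+he$ with $0<h\le h_1$, the following hold as $\delta\to0$.
\begin{itemize}
\item[(i)] If $N>m$, then $\LE=n\log(1/\delta)+O(1)$.
\item[(ii)] If $N\le c_nmr$, then $\LO=O(1)$.
\item[(iii)] If $N>(m+1)r$, then $\LO=n\log(1/\delta)+O(1)$.
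\end{itemize}
The threshold $h_1$ and the remainders may depend on the problem, but not on $\delta$.
\end{theorem}

Ignoring the data altogether gives the loss $\I=n\log(1/\delta)+O(1)$. So EEA needs $m\ge N$ sensors to improve on the prior by more than a constant. With a surrogate of rank $r\asymp m$, OAE has bounded loss already for $m$ of order $\sqrt N$.

Part (ii) rests on an algebraic lemma.

\begin{lemma}\label{lem:mono}
Let $n\le d_0\le d_1$. There is a set $\mathcal A$ of at most $C_n(d_1/d_0)^n$ multi-indices, each of length at most $d_1$, such that the fields $x^\alpha\nabla w$ with $\alpha\in\mathcal A$ and $w\in\Pol_{d_0}$ span $\Pol_{d_0+d_1-1}^n$.
\end{lemma}

\begin{proof}
Let $l=\lfloor d_0/n\rfloor$, and let $\iota_1,\dots,\iota_n$ be the coordinate vectors. Let $\mathcal A_0$ consist of all $\alpha$ with $|\alpha|<d_1$ whose entries are multiples of $l$, and of all $\alpha$ with $|\alpha|=d_1-1$ for which at most one entry is not such a multiple. Put $\mathcal A=\mathcal A_0\cup\bigcup_i(\mathcal A_0+\iota_i)$. This set has at most $(n+1)^2(1+d_1/l)^n$ elements.

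Fix a multi-index $\gamma$ with $1\le|\gamma|\le d_0+d_1$ and support $J$. It suffices to obtain the fields $M_i=x^{\gamma-\iota_i}\iota_i$ for $i\in J$. If $\gamma=\alpha+\kappa$, where $\kappa$ has support $J$, then
\begin{equation}\label{eq:mono}
 x^\alpha\nabla x^\kappa=\sum_{j\in J}\kappa_jM_j,\qquad x^{\alpha+\iota_i}\nabla x^{\kappa-\iota_i}=\sum_{j\in J}\kappa_jM_j-M_i\quad(i\in J).
\end{equation}
For $i\in J$, let $\alpha_i$ be the largest multiple of $l$ strictly below $\gamma_i$, and let $\alpha_i=0$ otherwise. Then $1\le|\kappa|\le d_0$. If $|\alpha|<d_1$, then $\alpha\in\mathcal A_0$, and subtracting the identities \eqref{eq:mono} gives $M_i$.

Otherwise, lower the entries of $\alpha$ one after another, moving to the next only when the current one is zero, until $|\alpha|=d_1-1$. Now $\alpha\in\mathcal A_0$ and $2\le|\kappa|\le d_0+1$. The second family in \eqref{eq:mono} is thus available. Its coefficient matrix $(\kappa_j-\mathbf 1_{i=j})_{i,j\in J}$ has determinant $\pm(|\kappa|-1)\ne0$, so it spans all the $M_i$.
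\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $h_1$ so small that $h_1\Lip(e)\le\sqrt m/2$. Then $\I=n\log(1/\delta)+O(1)$ by Corollary~\ref{cor:info}. Since $\Lambda_{x,x'}(y)\le\frac12\norm{y-\wA(x)-\xi}_G^2$, we also have $\J(\xi_*,G_*)\le m/2$. This gives the upper bounds in (i) and (iii).

\emph{(i)} If $N>m$, the components of almost every $e$ are linearly independent modulo constants. Then $\operatorname{Cov}^{\mu_0}(e)$ is positive definite, so $\norm{G_*}$ is bounded as $\delta\to0$. Lemma~\ref{lem:width} gives the lower bound.

\emph{(ii)} Consider the linear map $w\mapsto Dw^\top e$, which sends maps $w:X\to\U^\perp$ with components in $\Pol_{d_0}$ into $\Pol_{d_0+d_1-1}^n$. We have $(d_1/d_0)^n\le C_nN/r$. If $c_n$ is small, the set in Lemma~\ref{lem:mono} therefore has at most $m/2\le\dim\U^\perp$ elements. The map is then onto when the coordinates of $e$ in $\U^\perp$ include the monomials $x^\alpha$, $\alpha\in\mathcal A$. Its minors are polynomials in $e$, so it is onto for almost every $e$.

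For such $e$, choose $w$ with $Dw^\top e=-D\wA^\top e$. Put $v=\wA+w$ and take $G_0$ from Lemma~\ref{lem:free}. Neither depends on $h$. Since $Dv(x)^\top e(x)=0$ for all $x$, Taylor's formula gives $\ip{\Delta v}{he(x)}\le Ch\norm{\Delta x}^2$. After decreasing $h_1$, Lemma~\ref{lem:score} applies with $\beta=0$. It gives $\inf\J\le n\log\delta+O(1)$, as required.

\emph{(iii)} Let $\Theta=(\Pol_{d_0}/\R)^{m+1}$, a space of dimension $(m+1)r$, and fix a norm on it. Write its elements as $\theta=(v,v_0)$, with $v_0$ scalar, and put $F_\theta=Dv^\top e-\nabla v_0$.

We claim that $\theta\mapsto F_\theta$ is injective for almost every $e$. If $v=0$ in $\Theta$, then $F_\theta=0$ forces $v_0=0$. If $v\ne0$, the map $e\mapsto Dv^\top e$ has rank at least $N$, because multiplication by a non-zero polynomial is injective. The semialgebraic set $\{(\theta,e):v\ne0,\ F_\theta=0\}$ thus has dimension at most $(m+1)r+mN-N<mN$. Its projection to $\Pol_{d_1}^m$ is a null set, which proves the claim.

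Fix such an $e$ and fix $h$. Given $(\xi,G)$, take $v=G\wA$ and $v_0=\ip\xi v/h$, and let $R=\norm\theta$. By \eqref{eq:odds} and Taylor's formula,
\[
 \Lambda_{x,x'}(A(x))\ge h\ip{F_\theta(x)}{\Delta x}-CR\norm{\Delta x}^2.
\]
Here and below the constants do not depend on $(\xi,G,\delta)$. By equivalence of norms, $\norm{F_\theta}_\infty\le CR$, and the $L^1$ norm of $F_\theta$ on $[1/4,3/4]^n$ is at least $cR$. So $\norm{F_\theta}\ge cR$ on a subset of this cube of prior mass at least $c$.

Let $Z(x)=\int\exp\Lambda_{x,x'}(A(x))\,\mu_0(dx')$. For $x$ in that subset, the exponent is at least $cR$ on a ball of fixed radius, centred a small fixed distance from $x$ in the direction of $F_\theta(x)$. Thus $Z(x)\ge c\exp(cR)$ there. For every $x$, the exponent is at least $-CR\norm{\Delta x}$, so $Z(x)\ge c(1+R)^{-n}$. The logarithm in \eqref{eq:J} is convex in $y$, and Jensen's inequality gives
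\[
 \J(\xi,G)\ge\E^{\mu_0}\log Z(x)\ge cR-n\log(1+R)-C.
\]
The right-hand side is bounded below uniformly in $R\ge0$. This proves (iii).
\end{proof}

\begin{remark}
In \cite{SH} the objective is regularised by $\alpha\mathcal R(G)$, where $\mathcal R(G)=\delta^2\operatorname{tr}G-\log\det G$. The precision used in (ii) is $\delta^{-2}$ times a fixed matrix, so $\mathcal R(G)-\min\mathcal R$ does not depend on $\delta$. Hence (ii) also holds for any $(\xi,G)$ that minimises $\J+\alpha\mathcal R$ up to a bounded error, for fixed $\alpha>0$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We determined the information loss of both calibrations of the approximation error model, up to an additive constant, for independent Gaussian model errors and smooth surrogates of rank $r\le m/2$ satisfying a resolution condition. In this setting, moment matching absorbs about $m$ modes of the error, while posterior fitting absorbs about $mr$. The same count governs small generic polynomial errors, where it separates bounded from divergent loss in the small-noise limit.

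Several questions remain. Our upper bound for OAE uses the variation of the error across sensors, and is not a worst-case bound over deterministic errors. It also requires $r\le m/2$, so for the full-rank surrogates in the convergence analysis of \cite{SH} we have only the lower bound. The constants depend on $n$, and unknowns in function spaces are not covered. Finally, we studied the exact objectives. The precision matrices that we construct can be badly conditioned, and we have not bounded the number of accurate forward solves needed to learn them.

\end{document}
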